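\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\hR}{\hat{\mathcal{R}}}
\newcommand{\hmu}{\hat\mu}
\newcommand{\tX}{\tilde X}

\begin{document}

\title{The instability of non-convex risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of an estimated risk over portfolios of $N$ assets, given $T$ observations of Gaussian returns, without assuming that the estimator is convex. Every monotone, translation equivariant, positively homogeneous estimator with a non-trivial feasible phase is shown to undergo a phase transition within a window of $O(\sqrt T)$ assets, at which the estimation error diverges with exponent $-1/2$. No consistent estimator of this kind has a larger feasible phase, or asymptotically a smaller error, than the Gaussian parametric fit. We then solve the problem for historical Value-at-Risk, building on the recent formula for the free energy of the spherical perceptron. We obtain the phase boundary and the estimation error throughout the feasible phase, and prove that the error is self-averaging. Near the critical value $r_c$ of $r=N/T$ its square behaves as $A\,r_c/(r_c-r)$. In the parametric case $A=1$, whereas for historical Value-at-Risk replica symmetry breaking forces $0<A<1$ at every confidence level.

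\medskip
\noindent\textit{Keywords}: Critical Phenomena, Portfolio Optimization, Value-at-Risk, Universality, Replica Symmetry Breaking
\end{abstract}

\section{Introduction}

A portfolio chosen by minimizing a sample estimate of risk is riskier than the true optimum. The ratio $q_0$ of the two true risks grows with $r=N/T$, where $N$ is the number of assets and $T$ the number of observations. In the known examples it diverges at a critical value $r_c$, beyond which the minimization has no meaningful solution. This was first seen for the variance \cite{PK}, and later for Mean Absolute Deviation, Maximal Loss and Expected Shortfall (ES) \cite{KPN,CKM,CM}.

Varga-Haszonits and Kondor \cite{VK} asked whether a better estimator could remove the instability. Using the replica method, they showed that fitting a Gaussian distribution postpones it but does not remove it. They again found $q_0\sim(r_c-r)^{-1/2}$, and suggested that all these problems lie in one universality class. Their work leaves three questions.
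\begin{enumerate}
\item How large is this universality class? All of the solved examples are convex.
\item Can some other estimator be more stable than the parametric one?
\item What happens for historical Value-at-Risk (VaR)? This estimator is in everyday use, but it was set aside in \cite{KPN,VK} because it is not convex, and \cite{VK} regards it as being, in a sense, unstable for every sample size.
\end{enumerate}

We answer these questions in the Gaussian model of \cite{VK}. Theorem~\ref{thm:univ} shows that the sharp transition and the exponent $-1/2$ follow from homogeneity, translation equivariance and a Lipschitz condition weaker than monotonicity. Convexity plays no part, and the estimator need not even be symmetric in the observations. Theorem~\ref{thm:opt} shows that the phase boundary and the error computed in \cite{VK} are the best that any consistent estimator in this class can achieve. Theorem~\ref{thm:var} solves historical VaR. It has a feasible phase in which $q_0$ converges to a constant given by a variational formula. Its critical exponent agrees with the parametric one, but its critical amplitude is strictly smaller.

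The three proofs share one idea. Every translation equivariant estimator is a function of the centred sample, minus the sample mean, just like the parametric estimator. For Gaussian data the sample mean is independent of the centred sample, so it acts as a random external field. The budget constraint adds a second, orthogonal field, and by rotation invariance only the length of their sum matters. The square root in the critical law is the one in Pythagoras' theorem.

Theorems~\ref{thm:univ} and~\ref{thm:opt} use only classical facts about Gaussian matrices. Theorem~\ref{thm:var} also uses the main theorem of the recent preprint \cite{OAI}, which is stated in Section~\ref{sec:tools}. No replica computation is used.

The plan is as follows. Section~\ref{sec:earlier} recalls earlier results, and Section~\ref{sec:setup} sets up the minimization problem. Section~\ref{sec:main} is the core of the paper: we state the theorems in \ref{sec:statements}, derive the critical exponent in \ref{sec:exponent}, prove the optimality of parametric estimation in \ref{sec:optimal}, treat historical VaR in \ref{sec:tools}--\ref{sec:amplitude}, and extend Theorem~\ref{thm:univ} to fat tails in \ref{sec:fat}. Section~\ref{sec:summary} is a short summary.

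\section{The noise sensitivity of convex estimators, and related work}
\label{sec:earlier}

For a normal return with mean $\mu$ and standard deviation $\sigma$, both VaR and ES have the form $\phi\sigma-\mu$. For VaR at confidence level $\alpha$ one has $\phi=\Phi^{-1}(\alpha)$, where $\Phi$ is the standard normal distribution function. The results closest to ours are the following.
\begin{itemize}
\item For the parametric estimator $\phi\hat\sigma-\hmu$, it was found in \cite{VK} that
\begin{equation}\label{eq:param}
r_c=r_\phi:=\frac{\phi^2}{1+\phi^2},\qquad q_0^2=\frac{r_\phi}{r_\phi-r}.
\end{equation}
\item For historical ES, the phase boundary and the error were computed with replicas \cite{CKM,CKP}. A similar transition was conjectured for all coherent measures in \cite{KV}.
\item For convex estimators, feasibility asks whether a random subspace meets a convex cone. This event has a sharp threshold \cite{ALMT}, and Gaussian comparison gives precise asymptotics for convex problems \cite{TOH}. Both methods depend on convexity.
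\item For non-convex feasibility problems with permutation symmetry, Altschuler \cite{Alt} bounded the variance of the $\ell_\infty$ margin by $O(1/\log T)$. His result covers arbitrary bounded domains. On the sphere we shall need, and prove, a bound of order $1/T$.
\item Feasibility for historical VaR is the problem of the perceptron with errors of Gardner and Derrida \cite{GD}, whose replica symmetric solution is unstable \cite{Bouten}. The free energy of the spherical perceptron was predicted in \cite{GR} (see also \cite{MZ}) and proved in \cite{OAI}.
\end{itemize}
The phase boundary of historical VaR follows from \cite{OAI} by taking the zero temperature limit. The estimation error does not, since the objective is a quantile rather than a sum over observations, and the budget constraint breaks the spherical symmetry.

\section{The minimization of a general risk estimator for Gaussian returns}
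\label{sec:setup}

Let $X$ be the $T\times N$ matrix of observed returns. As in \cite{VK}, its rows are independent centred Gaussian vectors with a common positive definite covariance matrix. A portfolio $w$ has the return series $Xw$. By an \emph{estimator} we mean a function $\rho=\rho_T:\R^T\to\R$ such that
\begin{equation}\label{eq:axioms}
\rho(ay)=a\rho(y)\ \ (a\ge0),\qquad \rho(y+a\one)=\rho(y)-a\ \ (a\in\R),\qquad |\rho(y)-\rho(y')|\le L\|y-y'\|_\infty .
\end{equation}
Here $\one=(1,\dots,1)$ and $L$ does not depend on $T$. If $\rho$ is monotone, the third property follows from the second, with $L=1$. The class therefore contains all coherent estimators and all weighted averages of sample quantiles. It also contains the parametric estimators of \cite{VK}. Historical VaR is
\begin{equation}\label{eq:hvar}
\rho(y)=\min\{\kappa:\ \#\{t:y_t<-\kappa\}\le fT\},\qquad f=1-\alpha .
\end{equation}

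After a linear change of the weights and a rescaling, we may assume that $X$ has independent standard normal entries and that the budget constraint is $\ee\cdot w=1$, with $\ee=(1,0,\dots,0)$. The true risk of $w$ is then proportional to its Euclidean norm $|w|$, and the true optimum is $\ee$. We study
\[
\hR=\inf\{\rho(Xw):\ \ee\cdot w=1\}\qquad\text{and}\qquad q_0=|\hat w|,
\]
where $\hat w$ is the minimizer, if there is one.

For a matrix $Y$ with $T$ rows put $F(Y)=\min_{|u|=1}\rho(Yu)$, and write $F_n$ when $Y$ is standard Gaussian with $n$ columns. Split off the first column of the sample, $X=(g,X')$. By \eqref{eq:axioms},
\begin{equation}\label{eq:crit}
F(X')<0\ \Longrightarrow\ \hR=-\infty,\qquad F(X)>0\ \Longrightarrow\ \hat w\text{ exists and }F(X)\,q_0\le\hR .
\end{equation}

Let $\hmu=X^\top\one/T$ and $\tX=X-\one\hmu^\top$. Then $\hmu\sim N(0,I/T)$ is independent of $\tX$, and
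\[
\rho(Xw)=\rho(\tX w)-\hmu\cdot w .
\]
Given $\tX$, the value $\hR$ is a concave function of $\hmu$, and $-\hat w$ is a supergradient. A concave function is differentiable at almost every point at which it is finite. Hence almost surely there is at most one minimizer, even if $\rho$ is not convex.

Finally, define the ground state energy in an external field $\nu\in\R^N$ by
\[
\Xi(\nu)=\min_{|u|=1}\,[\rho(\tX u)-\nu\cdot u].
\]
This function is $1$-Lipschitz, the law of $\Xi(\nu)$ depends only on $|\nu|$, and $\Xi(\hmu)=F(X)$. If $\hat w$ exists, the choice $u=\hat w/q_0$ gives
\begin{equation}\label{eq:key}
\Xi(\hmu+h\ee)\le(\hR-h)/q_0\qquad\text{for all }h\in\R .
\end{equation}

\section{The stability of the optimization on finite samples}
\label{sec:main}

\subsection{The main results}
\label{sec:statements}

Let $\bar F=\max(-1,\min(F,1))$ and $E_n=\E\bar F_n$. The sequence $E_n$ is non-increasing. We define the critical number of assets by
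\[
N_c=\min\{n:\ E_n\le0\}.
\]
The range of a square Gaussian matrix contains $\one$, so $N_c\le T$. The condition $N_c\ge\delta T$ below says that the feasible phase is non-trivial. It excludes, for instance, minus the sample mean.

\begin{theorem}[Universality]\label{thm:univ}
For all $L,\delta>0$ there are $c,C>0$ with the following property. Let $\rho$ satisfy \eqref{eq:axioms}, let $N_c\ge\delta T$, and suppose that $k=|N-N_c|$ satisfies $0<k\le cT$. Then, with probability at least $1-CT/k^2$:
\begin{enumerate}
\item[(i)] if $N>N_c$, then $\hR=-\infty$;
\item[(ii)] if $N<N_c$, then the optimum exists and
\[
c\sqrt{T/k}\le q_0\le C\sqrt{T/k},\qquad c\sqrt{k/T}\le\hR\le C\sqrt{k/T}.
\]
\end{enumerate}
\end{theorem}

Thus $q_0\asymp(r_c-r)^{-1/2}$, with $r_c=N_c/T$, down to distances of order $T^{-1/2}$ from the critical point. Since $F$ decreases when columns are added, the two phases extend to all smaller and all larger $N$.

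In the next two theorems $N,T\to\infty$ with $N/T\to r\in(0,\infty)$. Limits of random quantities, and the symbol $o(1)$ applied to them, refer to convergence in probability. ``With high probability'' means with probability tending to one.

\begin{theorem}[Optimality of the parametric estimator]\label{thm:opt}
Let $\rho_T$ satisfy \eqref{eq:axioms} and be consistent, in the sense that $\rho_T(g)\to\phi>0$ for a standard Gaussian vector $g$.
\begin{enumerate}
\item[(i)] If $r>r_\phi$, then $\hR=-\infty$ with high probability.
\item[(ii)] If $r<r_\phi$ and $\varepsilon>0$, then the probability that the optimum exists and satisfies $q_0^2\le r_\phi/(r_\phi-r)-\varepsilon$ tends to zero.
\end{enumerate}
\end{theorem}

To describe historical VaR we need an order parameter $p=(\Delta,\gamma)$. It consists of a number $\Delta>0$ and a non-decreasing function $\gamma:[0,1)\to[0,\infty)$ with finitely many steps. Put
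\[
\Lambda(t)=\Delta+\int_t^1\gamma(s)\,ds,\qquad \Lambda=\Lambda(0),\qquad J=\int_0^1\frac{\Lambda}{\Lambda(t)}\,dt\ \ge1 .
\]
Replica symmetry corresponds to $\gamma=0$, that is, to $J=1$.

Let $Z$ be standard normal and let $\ell$ be a bounded function. Start from $\psi(x)=\inf_y[\ell(y)+(y-x)^2/2\Delta]$ and go through the steps of $\gamma$ from right to left. On a step of height $a$ and length $d$, replace $\psi(x)$ by
\begin{equation}\label{eq:rec}
-a^{-1}\log\E\,e^{-a\psi(x+\sqrt d Z)},
\end{equation}
which is read as $\E\psi(x+\sqrt dZ)$ if $a=0$. Call the result $U_p[\ell]$, and write $U_p$ when $\ell$ is the indicator of $(-\infty,0)$. Define
\begin{equation}\label{eq:omega}
\omega(x)=\inf_p\Big\{J-\frac{2\Lambda}{r}\big(U_p(x)-f\big)\Big\},\qquad
\Gamma(r)=-r\omega(0)=\sup_p\big\{2\Lambda\big(U_p(0)-f\big)-rJ\big\}.
\end{equation}

\begin{theorem}[Historical Value-at-Risk]\label{thm:var}
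Let $\rho$ be the estimator \eqref{eq:hvar} with $1/2<\alpha<1$, and let $\phi=\Phi^{-1}(\alpha)$. The function $\Gamma$ is convex and strictly decreasing, and has a unique zero $r_c=r_c(\alpha)$.
\begin{enumerate}
\item[(i)] If $r>r_c$, then $\hR=-\infty$ with high probability.
\item[(ii)] If $r<r_c$, then $\omega(x)/x^2$ has a unique maximizer $x_*$ on $(0,\infty)$. The optimum exists with high probability, and
\[
q_0^2\to q_*^2:=\frac1{\omega(x_*)},\qquad \hR\to h_*:=\frac{x_*}{\sqrt{\omega(x_*)}} .
\]
\item[(iii)] Let $A=1/|\Gamma'_-(r_c)|$, where $\Gamma'_-$ is the left derivative. Then
\[
q_*^2\sim A\,\frac{r_c}{r_c-r}\quad\text{as }r\uparrow r_c,\qquad\text{and}\qquad 0<A<1 .
\]
Moreover $r_0<r_c\le1/2$, where $r_0=\int_0^\phi z^2\,d\Phi(z)$.
\end{enumerate}
\end{theorem}

The number $r_0$ is the replica symmetric threshold of \cite{GD}. For $\alpha=99\%$ the theorem gives $0.42<r_c\le0.5$, against $0.844$ for parametric VaR.

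\subsection{The critical exponent}
\label{sec:exponent}

In this subsection constants depend only on $L$ and $\delta$. For a non-empty closed subset $S$ of the unit sphere of $\R^n$, let $\mathcal W(S)=\E\max_{u\in S}\xi\cdot u$, where $\xi$ is a standard Gaussian vector. Gordon's inequality \cite{Gordon} implies that, for a standard Gaussian $j\times n$ matrix $Y$ and $s\ge0$,
\begin{equation}\label{eq:gordon}
\Prob\Big(\min_{u\in S}|Yu|\le\sqrt{j/2}-\mathcal W(S)-s\Big)\le e^{-s^2/2}.
\end{equation}

The gradient of VaR is carried by a single observation. The first lemma rests on the fact that the gradient of the \emph{minimum} is always spread over a positive fraction of the observations.

\begin{lemma}\label{lem:reg}
For $n\ge\delta T$ we have $\operatorname{Var}\bar F_n\le C/T$ and $0\le E_n-E_{n+1}\le C/T$.
\end{lemma}

\begin{proof}
The function $F$ is $L$-Lipschitz in the Frobenius norm. Let $Y$ be a point of differentiability and $u$ a minimizer at $Y$. From $F(Y+H)\le F(Y)+L\|Hu\|_\infty$ we get $\langle\nabla F,H\rangle\le L\|Hu\|_\infty$ for all matrices $H$. Hence $\nabla F=yu^\top$ for some $y\in\R^T$ with $\|y\|_1\le L$.

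Since $F(YO)=F(Y)$ for orthogonal $O$, the matrix $Y^\top\nabla F=(Y^\top y)u^\top$ is symmetric, so $Y^\top y$ is a multiple of $u$. By Euler's identity the factor is $\langle\nabla F,Y\rangle=F(Y)$. Therefore
\begin{equation}\label{eq:grad}
|\nabla F|=|y|,\qquad\|y\|_1\le L,\qquad|Y^\top y|=|F(Y)| .
\end{equation}

Next we derive a form of Kashin's theorem \cite{Kashin}. Let $S$ be the set of unit vectors of $\R^T$ with $\|y\|_1\le\eta\sqrt T$. For every $s>0$,
\[
\mathcal W(S)\le s\eta\sqrt T+\big(T\,\E(|Z|-s)_+^2\big)^{1/2}.
\]
Choose $s$ and then $\eta$ so that this is at most $\sqrt{\delta T}/4$. By \eqref{eq:gordon}, outside an event of probability $e^{-cT}$ we have $|Y^\top y|\ge\sqrt{\delta T}/4$ on $S$. In that case
\[
\sqrt T\,|y|\le C\big(\|y\|_1+|Y^\top y|\big)\qquad\text{for all }y\in\R^T .
\]
The gradient of $\bar F$ vanishes almost everywhere on $\{|F|\ge1\}$. So \eqref{eq:grad} yields $\E|\nabla\bar F|^2\le C/T$, and the Gaussian Poincar\'e inequality bounds the variance.

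For the increments we use a rotation, as in the Maurey--Pisier argument \cite{Pisier}. Let $Y$ have columns $g_1,\dots,g_{n+1}$, and let $Y_\vartheta$ have columns $g_1,\dots,g_{n-1}$ and $g_n\cos\vartheta+g_{n+1}\sin\vartheta$. Then $\bar F(Y)=\min_{0\le\vartheta\le\pi}\bar F(Y_\vartheta)$, so
\[
E_n-E_{n+1}\le\int_0^\pi\E\,|\partial_\vartheta\bar F(Y_\vartheta)|\,d\vartheta .
\]
Each $Y_\vartheta$ is standard Gaussian, and the derivative of its last column is a standard Gaussian vector independent of $Y_\vartheta$. Since the columns are exchangeable, $\E|\partial_\vartheta\bar F(Y_\vartheta)|^2=\E|\nabla\bar F|^2/n\le C/T^2$.
\end{proof}

Assume now that $N_c\ge\delta T$, and use Lemma~\ref{lem:reg} with $\delta/2$ in place of $\delta$. We may take $T$ and $k^2/T$ larger than any fixed constant, since otherwise Theorem~\ref{thm:univ} is vacuous for large $C$. For a small constant $c_0$, Lemma~\ref{lem:reg} gives
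\begin{equation}\label{eq:En}
|E_n|\le C(N_c-n+1)/T\le1/2\qquad\text{for }N_c-c_0T\le n\le N_c .
\end{equation}

\begin{lemma}\label{lem:flat}
There is a constant $K\ge1$ such that the following holds for small enough $c_0$. Let $N_c-c_0T\le n\le N_c$ and $1\le j\le c_0T$, and let $Y$ be a standard Gaussian $T\times n$ matrix. With probability at least $1-CT/j^2$ there is a unit vector $u$ with
\[
\rho(Yu)\le E_n+Kj/T\qquad\text{and}\qquad\ee\cdot u\ge\tfrac18\sqrt{j/T}.
\]
\end{lemma}

\begin{proof}
Choose $K$ so that $E_{n-j}\le E_n+(K-1)j/T$, and $c_0$ so that $\kappa=E_n+Kj/T$ lies in $(-1,1)$. Chebyshev's inequality gives $\Prob(F_{n-j}>\kappa)\le CT/j^2$.

Let $S=\{u:|u|=1,\ \rho(Yu)\le\kappa\}$, and let $Y'$ be an independent standard Gaussian $j\times n$ matrix. By rotation invariance, $S$ meets the kernel of $Y'$ with probability $\Prob(F_{n-j}\le\kappa)$. By \eqref{eq:gordon}, a fixed set with $\mathcal W\le\sqrt j/2$ meets this kernel with probability at most $e^{-cj}$. So, with probability at least $1-CT/j^2$, the set $S$ is non-empty and $\mathcal W(S)>\sqrt j/2$.

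On this event, Gaussian concentration shows that an independent standard Gaussian vector $\xi$ satisfies $\max_{u\in S}\xi\cdot u\ge\sqrt j/4$ and $|\xi|\le2\sqrt T$, except with probability $2e^{-cj}$. The law of $S$ is rotation invariant, so $\xi/|\xi|$ may be replaced by $\ee$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Call an event \emph{likely} if its probability is at least $1-CT/k^2$. We first show that, for $N_c-c_0T\le n\le N_c$, it is likely that
\begin{equation}\label{eq:drop}
F_{n+k-1}\le E_n-c_1k/T .
\end{equation}
Take a standard Gaussian matrix with $n+k-1$ columns, and let $b\in\R^k$ be the vector of sample means of the first $k$. Combine these $k$ columns with weights $b/|b|$. The result is $\tilde g+|b|\one$, where $\tilde g$ is a standard Gaussian vector of $\one^\perp$. With an independent $\zeta\sim N(0,1/T)$, the vector $\tilde g+\zeta\one$ and the other $n-1$ columns form a standard Gaussian matrix $Y$, and
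\[
F_{n+k-1}\le\min_{|u|=1}\big[\rho(Yu)-(|b|-\zeta)\,\ee\cdot u\big].
\]
It is likely that $|b|-\zeta\ge\frac12\sqrt{k/T}$. By Lemma~\ref{lem:flat} with $j=\lfloor k/(32K)^2\rfloor$, the right side is then likely to be at most $E_n+Kj/T-\sqrt{jk}/16T\le E_n-Kj/T$. This proves \eqref{eq:drop}.

If $N=N_c+k$, take $n=N_c$. Then $F_{N-1}<0$ is likely, and (i) follows from \eqref{eq:crit}.

If $N=N_c-k$, take $n=N$. Then $F_{N_c-1}\le E_N-c_1k/T$ is likely. So is $F_{N_c-1}>-c_1k/2T$, by Lemma~\ref{lem:reg} and $E_{N_c-1}>0$. The two events intersect, whence $E_N\ge c_1k/2T$. It is therefore likely that
\[
F(X)\ge c_1k/4T,
\]
and then the optimum exists. Apply Lemma~\ref{lem:flat} with $n=N$ and $j=k$, and use $u/(\ee\cdot u)$ as a trial portfolio. By \eqref{eq:En} it is likely that $\hR\le C_1\sqrt{k/T}$. Now \eqref{eq:crit} gives $q_0\le C\sqrt{T/k}$.

For the lower bounds put $h=2C_1\sqrt{k/T}$. Let $\nu$ be the vector of length $|\hmu|$ in the direction of $\hmu+h\ee$. Since $\hmu$ and $\tX$ are independent, $\Xi(\nu)$ has the law of $F(X)$, so it is likely to be positive. It is also likely that $|\hmu|\ge c$ and $|\hmu\cdot\ee|\le h$. In that case
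\[
|\hmu+h\ee-\nu|=\big||\hmu+h\ee|-|\hmu|\big|\le\frac{h^2+2h|\hmu\cdot\ee|}{|\hmu|}\le Ch^2 .
\]
Together with \eqref{eq:key} this gives $-Ch^2\le\Xi(\hmu+h\ee)\le-h/2q_0$, that is, $q_0\ge c\sqrt{T/k}$. Finally, $\hR\ge F(X)q_0\ge c\sqrt{k/T}$.
\end{proof}

\subsection{The optimality of parametric estimation}
\label{sec:optimal}

From now on $N/T\to r$, so that $|\hmu|^2\to r$ and $\hmu\cdot\ee\to0$. Let $\Pi$ be the plane spanned by $\hmu$ and $\ee$.

\begin{lemma}\label{lem:rot}
For every $M$,
\[
\sup\{|\Xi(\nu)-\Xi(\nu')|:\ \nu,\nu'\in\Pi,\ |\nu|=|\nu'|\le M\}\to0 .
\]
Moreover, let $h\in[0,M]$ and a unit vector $u$, both possibly random, satisfy $\rho(Xu)-h\,\ee\cdot u\le\Xi(\hmu+h\ee)+o(1)$. Then $h\,\hmu\cdot u-r\,\ee\cdot u\to0$.
\end{lemma}

\begin{proof}
Condition on $\hmu$. The function $\Xi(\cdot)$ has the same law as $\Xi(O\,\cdot)$, where $O$ is an independent uniformly random rotation. For a fixed pair $\nu,\nu'$, the vectors $O\nu$ and $O\nu'$ are uniform on the same sphere. By L\'evy's concentration inequality, applied given $\tX$, the values $\Xi(O\nu)$ and $\Xi(O\nu')$ are both within $o(1)$ of the same median. A finite net and the Lipschitz property give the first claim.

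Put $\nu=\hmu+h\ee$, and let $\nu'$ be $\nu$ rotated in $\Pi$ through an angle $\pm\vartheta$. Then $\Xi(\nu')\le\Xi(\nu)-(\nu'-\nu)\cdot u+o(1)$, so $(\nu'-\nu)\cdot u\le o(1)$. If $\nu^\perp$ is a unit vector of $\Pi$ orthogonal to $\nu$, it follows that $|\nu^\perp\cdot u|\sin\vartheta\le1-\cos\vartheta+o(1)$. Letting $\vartheta\downarrow0$ gives $\nu^\perp\cdot u\to0$. The bounded vector $h\hmu-r\ee$ lies in $\Pi$, and its scalar product with $\nu$ tends to zero. The second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
By discarding assets in part (i), we may assume that $r<1$. Let $w$ be any function of $\hmu$ and $\tX^\top\tX$. Rotations of $\R^T$ that fix $\one$ preserve these statistics and the law of $X$. So the direction of $\tX w$ is uniform in $\one^\perp$, like that of a centred Gaussian sample. Consistency then gives
\begin{equation}\label{eq:suff}
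\rho(Xw)=(\phi+o(1))\,|\tX w|/\sqrt T-\hmu\cdot w .
\end{equation}

Let $w_0$ minimize $|\tX w|$ subject to $\ee\cdot w=1$. Let $v_0$ maximize $\hmu\cdot v$ subject to $\ee\cdot v=0$ and $|\tX v|^2=T$. The vectors $\tX w_0$ and $\tX v_0$ are orthogonal. By standard Wishart theory \cite{Muirhead}, $|\tX w_0|^2$ has the law $\chi^2_{T-N}$, while both $|w_0|^2-1$ and $(\hmu\cdot v_0)^2$ have the law $\chi^2_{N-1}/\chi^2_{T-N+1}$. Since $w_0$ is independent of $\hmu$, we also have $\hmu\cdot w_0\to0$.

By \eqref{eq:suff}, $\rho(Xv_0)\to\phi-\sqrt{r/(1-r)}$. This is negative for $r>r_\phi$, which proves (i). For $r<r_\phi$, the portfolios $w_0+sv_0$ give
\begin{equation}\label{eq:hphi}
\hR\le h_\phi+o(1),\qquad h_\phi:=\min_s\Big[\phi\sqrt{1-r+s^2}-s\sqrt{\tfrac r{1-r}}\Big]=\sqrt{(1-r)\phi^2-r}.
\end{equation}

We now work on the event that $\hat w$ exists and $q_0^2\le r_\phi/(r_\phi-r)$. There $F(X')\ge0$. The difference $\bar F(X')-\bar F(X)$ is non-negative and has mean $O(1/T)$ by Lemma~\ref{lem:reg}, so $F(X)\ge-o(1)$. Put $h=\max(\hR,0)$. Every unit vector $u$ satisfies $\rho(Xu)-h\,\ee\cdot u\ge-o(1)$. Indeed, this follows from the definition of $\hR$ if $h\,\ee\cdot u>0$, and from the bound on $F(X)$ otherwise. At $u=\hat w/q_0$ the same expression is at most zero. Lemma~\ref{lem:rot} therefore gives the sum rule
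\begin{equation}\label{eq:sum}
h\;\hmu\cdot\hat w=r+o(1).
\end{equation}
By \eqref{eq:hphi}, it follows that $\hmu\cdot\hat w\ge r/h_\phi-o(1)$.

Let $\mathcal L$ be the range of $X'$, let $P$ be the orthogonal projection on $\mathcal L$, and put $z=PX\hat w$. The vector $X\hat w$ is the unique minimizer of $\rho$ on $g+\mathcal L$, so $z$ is a function of $\mathcal L$ and $g-Pg$. Given these, $Pg$ is a standard Gaussian vector of $\mathcal L$. Hence $|z-Pg|^2=(1+o(1))(|z|^2+N)$.

Write $\hat w=(1,v)$, so that $X'v=z-Pg$. Given $\mathcal L$ and $g$, the law of $X'$ is invariant under rotations of $\mathcal L$. So the restriction of $X'X'^\top$ to $\mathcal L$ is a standard Wishart matrix with $T$ degrees of freedom, and $|z-Pg|^2/|v|^2$ has the law $\chi^2_{T-N+2}$. Consequently
\[
q_0^2=1+|v|^2=(1+o(1))\,\frac{1+|z|^2/T}{1-r}.
\]
Finally, $\hmu\cdot\hat w=P\one\cdot z/T+o(1)$ and $|P\one|^2/T\to r$. The Cauchy--Schwarz inequality gives $|z|^2/T\ge r/h_\phi^2-o(1)$. Since $(1+r/h_\phi^2)/(1-r)=r_\phi/(r_\phi-r)$, this proves (ii).
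\end{proof}

\subsection{Historical Value-at-Risk: the variational functional}
\label{sec:tools}

Let $B_t$ be a standard Brownian motion. The recursion \eqref{eq:rec} has the standard control representation (see \cite[Section 3]{OAI})
\begin{equation}\label{eq:control}
U_p[\ell](x)=\inf_{v,\xi}\E\Big[\ell(x+B_1+D)+\frac12\int_0^1\gamma(t)v_t^2\,dt+\frac{\xi^2}{2\Delta}\Big],\qquad D=\int_0^1\gamma(t)v_t\,dt+\xi .
\end{equation}
Here $v$ is progressively measurable and $\xi$ is chosen at time $1$. A displacement $D$ costs at least $D^2/2\Lambda$, with equality when $v$ is constant and $\xi=\Delta v$. In particular,
\begin{equation}\label{eq:push}
U_p(x)\le\Phi(-x-b)+b^2/2\Lambda\qquad\text{for all }b .
\end{equation}

The next lemma supplies the convexity that the original problem lacks. It parallels a known property of the density of the maximum of Gaussian variables \cite{CCK}.

\begin{lemma}\label{lem:shape}
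Let $\ell:\R\to[0,1]$ be non-increasing and vanish on $[0,\infty)$. For every $p$, the function $V=U_p[\ell]$ is smooth and non-increasing, and $V''+xV'\ge0$. Consequently:
\begin{enumerate}
\item[(a)] $V$ is convex on $[0,\infty)$, and $V\le2|V'|$ there;
\item[(b)] $|V'|\le\Phi'/\Phi$ and $V''\ge-|x|\,\Phi'/\Phi$ on $\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal C_s$ be the class of bounded, non-increasing Lipschitz functions $\psi$ with $s\psi''+x\psi'\ge0$. Put $P_d\psi(x)=\E\psi(x+\sqrt dZ)$. Gaussian integration by parts gives
\[
(s+d)(P_d\psi)''+x(P_d\psi)'=P_d(s\psi''+x\psi'),
\]
so $P_d$ maps $\mathcal C_s$ into $\mathcal C_{s+d}$. Also, a smooth increasing convex function of a member of $\mathcal C_s$ is again in $\mathcal C_s$.

Put $\pi_a(y)=(1-e^{-ay})/a$ and $\pi_0(y)=y$. The step \eqref{eq:rec} replaces $\pi_a(\psi)$ by $P_d\,\pi_a(\psi)$. The starting function is non-increasing and vanishes on $[0,\infty)$, so its image under any $\pi_a$ lies in $\mathcal C_0$. The heights decrease from right to left, and $\pi_{a'}\circ\pi_a^{-1}$ is increasing and convex for $0\le a'\le a$. By induction over the steps, $V\in\mathcal C_1$.

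Thus $V''\ge x|V'|$, and $|V'|/\Phi'$ is non-increasing. Since $0\le V\le1$ and $V(+\infty)=0$, integration over $(-\infty,x]$ and over $[x,\infty)$ gives
\[
1\ge|V'(x)|\,\frac{\Phi(x)}{\Phi'(x)},\qquad V(x)\le|V'(x)|\,\frac{\Phi(-x)}{\Phi'(x)} .
\]
These inequalities imply (a) and (b).
\end{proof}

We use the main theorem of \cite{OAI} in the following form; the trial function of that paper is $\gamma/\beta$. Let $\ell$ be bounded and continuous, let $\beta>0$, and let $\sigma$ be the uniform probability measure on the unit sphere of $\R^N$. Then
\begin{equation}\label{eq:oai}
-\frac1{\beta T}\log\int e^{-\beta\sum_t\ell((Xu)_t)}\,d\sigma(u)\ \to\ \sup_\gamma\Big\{U_{(0,\gamma)}[\ell](0)-\frac r2I_\beta(\gamma)\Big\},
\end{equation}
where
\[
I_\beta(\gamma)=\int_0^1\Big(\frac1{\int_t^1\gamma}-\frac1{\beta(1-t)}\Big)dt .
\]
The supremum is over all non-decreasing $\gamma:[0,1]\to[0,\beta]$, and $U_{(0,\gamma)}$ means \eqref{eq:control} without $\xi$. In \cite{OAI} the number of rows is $\lfloor N/r\rfloor$. As $\ell$ is bounded, a change of $o(T)$ rows has no effect.

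We pass to zero temperature, much as for spherical spin glasses \cite{ChenSen}, and add a term that couples to the sample mean.

\begin{lemma}\label{lem:gs}
Let $\ell$ be bounded and Lipschitz, and let $\kappa,\lambda\in\R$. Then
\begin{equation}\label{eq:gs}
\min_{|u|=1}\Big[\frac1T\sum_t\ell\big((Xu)_t+\kappa\big)-\lambda\,\hmu\cdot u\Big]\ \to\ G(\kappa,\lambda):=\sup_pG_p(\kappa,\lambda),
\end{equation}
where
\[
G_p(\kappa,\lambda)=U_p[\ell](\kappa+\lambda\Lambda)-\frac{\lambda^2\Lambda}2-\frac{rJ}{2\Lambda}.
\]
\end{lemma}

\begin{proof}
By translating $\ell$ we may take $\kappa=0$. First let $\lambda=0$. With high probability $\|X\|\le C\sqrt T$, so the function being minimized is $C$-Lipschitz. A cap of radius $\varepsilon\le1$ has measure at least $(\varepsilon/3)^N$. Hence the minimum differs from the left side of \eqref{eq:oai} by $O(\beta^{-1}\log\beta)$. It remains to let $\beta\to\infty$ on the right side.

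Given $p$ and a large $\beta$, redefine $\gamma$ to equal $\beta$ on $[1-\Delta/\beta,1]$. A displacement $\xi$ made during this interval costs at least $\xi^2/2\Delta$, so the resulting control value is at least $U_p[\ell](0)$. The resulting $I_\beta$ is at most $J/\Lambda+o(1)$. So the lower limit is at least $G(0,0)$.

Conversely, take $\gamma\le\beta$ and $\Delta=\beta^{-1}$. Allowing the extra displacement $\xi$ lowers the control value by at most $\Delta\operatorname{Lip}(\ell)^2/2$. Since $\int_t^1\gamma\le\beta(1-t)$,
\[
\frac J\Lambda=\int_0^1\frac{dt}{\Delta+\int_t^1\gamma}\le I_\beta(\gamma)+\int_0^1\frac{dt}{\Delta+\beta(1-t)}=I_\beta(\gamma)+\frac{\log(1+\beta^2)}\beta .
\]
When $\gamma$ is approximated from below by step functions, the control value can only rise, and $J/\Lambda$ converges. So the upper limit is at most $G(0,0)$.

Now let $\lambda\ne0$. Apply the case just proved to $\ell(y)-\lambda c_K(y)$, where $c_K$ clips $y$ to $[-K,K]$. Since $|y-c_K(y)|\le y^2/K$, clipping changes the left side of \eqref{eq:gs} by $O(1/K)$.

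On the variational side, use \eqref{eq:control} for all $K\le\infty$. If $\Lambda\le M$, any control that does at least as well as the zero control has $\E D^2\le C(M)$. So the values for $K$ and for $\infty$ differ by at most $C(M)/K$. If $\Lambda>M$ and $K\ge\sqrt M$, the constant displacement $\operatorname{sign}(\lambda)\sqrt M$ gives a value below $C-|\lambda|\sqrt M$. For large $M$ such $p$ do not affect the supremum. Hence the suprema converge as $K\to\infty$. For $K=\infty$, the substitution $v\to v+\lambda$, $\xi\to\xi+\lambda\Delta$ shows that the control value is $U_p[\ell](\lambda\Lambda)-\lambda^2\Lambda/2$.
\end{proof}

\subsection{Historical Value-at-Risk: the phase boundary and the estimation error}
\label{sec:var}

We now prove parts (i) and (ii) of Theorem~\ref{thm:var}. Take $b=(\phi-x)_+$ in \eqref{eq:push} for a lower bound on $\omega$, and $\gamma=0$, $\Delta\to0$ for an upper bound. This gives
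\begin{equation}\label{eq:ombounds}
1-(\phi-x)_+^2/r\le\omega(x)\le1 .
\end{equation}
By Lemma~\ref{lem:shape}, $\omega$ is non-decreasing and upper semicontinuous on $\R$, and concave on $[0,\infty)$. It is therefore continuous on $[0,\infty)$.

The function $\Gamma$ is a supremum of affine functions of $r$, with slopes at most $-1$ and intercepts at most $\phi^2$. The choice $p=(\phi^2/2,0)$ gives $\Gamma(r)\ge r_0-r$. So $\Gamma$ is finite, convex and strictly decreasing, with a unique zero $r_c>0$.

For $\eta>0$, let $\ell=\ell_\eta$ be smooth and non-increasing, equal to $1$ on $(-\infty,-\eta]$ and to $0$ on $[0,\infty)$. We use Lemma~\ref{lem:gs} with this $\ell$ and write $V_p=U_p[\ell]$. Then $U_p(x+\eta)\le V_p(x)\le U_p(x)$, and
\begin{equation}\label{eq:count}
\rho(y)\le\kappa\ \Longrightarrow\ \frac1T\sum_t\ell(y_t+\kappa)\le f\ \Longrightarrow\ \rho(y)\le\kappa+\eta .
\end{equation}

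\paragraph{The unfeasible phase.}
Let $r>r_c$, so that $\Gamma(r)<0$. For every $p$,
\[
U_p(0)-\frac{rJ}{2\Lambda}\le f+\frac{\Gamma(r)}{2\Lambda}.
\]
By \eqref{eq:push}, $U_p(0)\le f/2$ once $\Lambda$ exceeds a constant. So the supremum of the left side over $p$ is strictly less than $f$. By Lemma~\ref{lem:shape}(b), $G(-2\eta,0)<f$ for small $\eta$. Lemma~\ref{lem:gs}, applied to $X'$, and \eqref{eq:count} give $F(X')\le-\eta$ with high probability. This proves (i).

\medskip
For the rest of this subsection let $r<r_c$. Then $\omega(0)<0$, so $\kappa_0=\min\{x:\omega(x)\ge0\}$ is positive. By \eqref{eq:ombounds}, $\omega(x)/x^2$ attains a positive maximum $h_*^{-2}$. The maximizer $x_*$ is unique, because $x^2/h_*^2-\omega(x)$ is non-negative and strictly convex on $[0,\infty)$.

For $h>0$ define $\tau>0$ by $h^2=r\tau(2+\tau)$. The vectors $\hmu+h\ee$ and $(1+\tau)\hmu$ have asymptotically equal lengths, so Lemma~\ref{lem:rot} gives
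\begin{equation}\label{eq:pyth}
\Xi(\hmu+h\ee)=\min_{|u|=1}\,[\rho(Xu)-\tau\,\hmu\cdot u]+o(1).
\end{equation}
The right side no longer involves the budget direction. We bound it from below and from above.

\paragraph{The lower bound.}
Consider the closed set
\[
\mathcal A=\{(\kappa,\chi):\ 2b\chi-b^2\le r\,\omega(\kappa+b)\text{ for all }b\in\R\}.
\]
We claim that all the pairs $(\rho(Xu),\hmu\cdot u)$ with $|u|=1$ lie within $o(1)$ of $\mathcal A$.

If $(\kappa,\chi)\notin\mathcal A$, there are $b$ and $p$ such that, with $\lambda=b/\Lambda$,
\[
f-\lambda\chi<U_p(\kappa+\lambda\Lambda)-\frac{\lambda^2\Lambda}2-\frac{rJ}{2\Lambda}.
\]
For small $\eta$ this implies $f-\lambda\chi+|\lambda|\eta<G(\kappa+\eta,\lambda)$. By Lemma~\ref{lem:gs} and \eqref{eq:count}, with high probability no pair lies within $\eta$ of $(\kappa,\chi)$. On the event $\|X\|\le C\sqrt T$ all pairs lie in a fixed compact set. A finite covering proves the claim.

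Taking $b=0$ shows that $\kappa\ge\kappa_0$ on $\mathcal A$. Hence $F(X)\ge\kappa_0-o(1)$, and the optimum exists with high probability. Define
\[
\theta(h)=\min_{x\ge\kappa_0}\big[x-h\sqrt{\omega(x)}\big].
\]
Let $(\kappa,\chi)\in\mathcal A$. If $\chi\le0$, then $\kappa-\tau\chi\ge\kappa\ge\theta(h)$. If $\chi>0$, take $b=\tau\chi/(1+\tau)$ and $x=\kappa+b$. Then
\begin{equation}\label{eq:chain}
r\,\omega(x)\ge\frac{\chi^2\tau(2+\tau)}{(1+\tau)^2},\qquad\text{and hence}\qquad\kappa-\tau\chi\ge x-h\sqrt{\omega(x)}\ge\theta(h).
\end{equation}
With \eqref{eq:pyth} and \eqref{eq:key} we conclude that, for every $h>0$,
\begin{equation}\label{eq:lower}
\theta(h)-o(1)\le\Xi(\hmu+h\ee)\le(\hR-h)/q_0 .
\end{equation}

\paragraph{The upper bound.}
We show that
\begin{equation}\label{eq:upper}
\Xi(\hmu+h_*\ee)\le o(1).
\end{equation}
Fix $h>h_*$ and $\eta>0$.

First, $G$ is continuously differentiable on $\R\times(0,\infty)$; the argument follows \cite{Panchenko}. As a limit of minima of functions with uniformly bounded Hessians, $G$ is semiconcave. It is also concave in $\lambda$. On the other hand, $G_p\le1-\lambda^2\Lambda/2-r/2\Lambda$, while $G\ge-(\lambda^2+r)/2$. So, locally in $(\kappa,\lambda)$, all nearly optimal $p$ have $\Lambda$ in a compact subset of $(0,\infty)$. For these $p$ the Hessians of $G_p$ are uniformly bounded below, by Lemma~\ref{lem:shape}(b). Hence $G$ is also locally semiconvex, and therefore $C^1$.

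The same Hessian bound shows that $\nabla G_p\to\nabla G$ along any maximizing sequence of order parameters. That is, with $x=\kappa+\lambda\Lambda$,
\begin{equation}\label{eq:derivs}
V_p'(x)\to\partial_\kappa G,\qquad\Lambda\,(V_p'(x)-\lambda)\to\partial_\lambda G .
\end{equation}
In particular $\partial_\lambda G<0$. By concavity in $\lambda$, a minimizer $u$ in \eqref{eq:gs} satisfies
\begin{equation}\label{eq:obs}
\hmu\cdot u\to-\partial_\lambda G,\qquad\frac1T\sum_t\ell\big((Xu)_t+\kappa\big)\to\mathcal E:=G-\lambda\,\partial_\lambda G .
\end{equation}
It follows that $-\partial_\lambda G\le\sqrt r$.

We now choose $\kappa$ and $\lambda$. Fix $\varepsilon>0$ with $\varepsilon(2/\tau+\sqrt r)<f$, and $M>\max(\varepsilon,\tau\|\ell'\|_\infty)$. Put $\mathcal K=G+\lambda\kappa/\tau$. The function $\max_{\varepsilon\le\lambda\le M}\mathcal K(\kappa,\lambda)$ tends to infinity with $\kappa$. Let $\kappa$ minimize it on $[0,\infty)$.

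The maximizing values of $\lambda$ form an interval. By Danskin's theorem, the right and left derivatives of the maximum are the largest and the smallest value of $\partial_\kappa\mathcal K$ on this interval. So there is a maximizing $\lambda$ with
\[
\partial_\kappa G+\lambda/\tau\ge0,\qquad\text{with equality if }\kappa>0 .
\]
If $\kappa=0$, then $\lambda=\varepsilon$, because $\partial_\lambda G<0$. If $\kappa>0$, then $\lambda\le\tau\|\ell'\|_\infty$. In both cases $\lambda<M$, so
\begin{equation}\label{eq:meanok}
\kappa\le-\tau\,\partial_\lambda G,\qquad\text{with equality if }\lambda>\varepsilon .
\end{equation}

We claim that $\mathcal E<f$. Suppose first that $\lambda=\varepsilon$. Along a maximizing sequence, $x\ge0$ and $|V_p'(x)|\le\varepsilon/\tau+o(1)$. Lemma~\ref{lem:shape}(a) gives $G\le2\varepsilon/\tau$, so $\mathcal E\le\varepsilon(2/\tau+\sqrt r)<f$.

Suppose next that $\lambda>\varepsilon$. Then both equalities hold, and \eqref{eq:derivs} gives
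\[
V_p'(x)\to-\frac\lambda\tau,\qquad\lambda\Lambda\to\frac\kappa{1+\tau},\qquad x\to\frac{2+\tau}{1+\tau}\,\kappa .
\]
Consider the function
\[
Q_p(y)=V_p(y)+\frac r{2\Lambda}\Big(\frac{y^2}{h^2}-J\Big).
\]
Substituting the three limits and $h^2=r\tau(2+\tau)$, we find that $Q_p'(x)\to0$ and $Q_p(x)\to G+\lambda\kappa/\tau=\mathcal E$. By Lemma~\ref{lem:shape}(a), $Q_p$ is convex on $[0,\infty)$. Using $V_p\le U_p$ and the definition of $\omega$, we obtain
\[
\mathcal E\le Q_p(x_*)+o(1)\le f+\frac r{2\Lambda}\Big(\frac{x_*^2}{h^2}-\omega(x_*)\Big)+o(1).
\]
The bracket is negative because $h>h_*$, and $\Lambda$ is bounded. This proves the claim.

By \eqref{eq:obs}, \eqref{eq:count} and \eqref{eq:meanok}, with high probability the minimizer $u$ satisfies
\[
\rho(Xu)\le\kappa+\eta\le\tau\,\hmu\cdot u+\eta+o(1).
\]
So \eqref{eq:pyth} gives $\Xi(\hmu+h\ee)\le\eta+o(1)$. Letting $\eta\downarrow0$ and $h\downarrow h_*$ proves \eqref{eq:upper}.

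\paragraph{Conclusion.}
By \eqref{eq:upper}, some unit vector satisfies $\kappa_0-o(1)\le\rho(Xu)\le h_*\,\ee\cdot u+o(1)$. The portfolio $u/(\ee\cdot u)$ shows that $\hR\le h_*+o(1)$. For $h<h_*$ we have $\theta(h)>0$, so \eqref{eq:lower} gives $\hR>h$ with high probability. Thus $\hR\to h_*$.

At $h=h_*$ the minimum defining $\theta$ equals zero and is attained only at $x_*$. By Danskin's theorem, $\theta'(h_*)=-\sqrt{\omega(x_*)}$. Using \eqref{eq:lower} at $h=h_*\pm s$ gives
\[
\frac{\theta(h_*-s)}s-o(1)\le\frac1{q_0}\le-\frac{\theta(h_*+s)}s+o(1).
\]
Letting $s\downarrow0$ yields $1/q_0\to\sqrt{\omega(x_*)}$. This proves (ii). \qed

\subsection{Historical Value-at-Risk: the critical amplitude}
\label{sec:amplitude}

We turn to part (iii). The first step is the two-sided bound
\begin{equation}\label{eq:sandwich}
\frac r{\Gamma(r)}\le q_*^2\le\frac{r+h_*^2}{\Gamma(r)}\qquad(0<r<r_c).
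\end{equation}
The parabola $x^2/h_*^2$ touches the concave function $\omega$ from above at $x_*$. Its tangent there is therefore a supporting line of $\omega$ on $[0,\infty)$. Evaluating this line at $0$ gives $\omega(0)\le-\omega(x_*)$, which is the left inequality.

For the right inequality take $h=h_*$. By \eqref{eq:lower} and \eqref{eq:upper}, the minimum in \eqref{eq:pyth} tends to zero. So $\mathcal A$ contains a point with $\kappa=\tau\chi$, and $\chi>0$ because $\kappa\ge\kappa_0$. For this point every inequality in \eqref{eq:chain} is an equality, and $x=x_*$. Taking $b=-\kappa$ in the definition of $\mathcal A$ now gives
\[
\Gamma(r)=-r\omega(0)\le\chi^2\tau(2+\tau)=r(1+\tau)^2\omega(x_*)=(r+h_*^2)\,\omega(x_*).
\]
This proves \eqref{eq:sandwich}.

Concavity and $\omega(\phi)=1$ give $\omega(x)\ge x/\phi-\Gamma(r)/r$ on $[0,\phi]$. So, as $r\uparrow r_c$, the lower limit of $h_*^{-2}$ is at least $1/(x\phi)$ for every $x\in(0,\phi]$. Hence $h_*\to0$, and \eqref{eq:sandwich} gives $q_*^2\sim Ar_c/(r_c-r)$. The amplitude $A$ is positive, since a finite convex function has finite slopes at interior points.

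It remains to show that $A<1$. The function
\[
\Gamma(r)+r=\sup_p\big\{2\Lambda(U_p(0)-f)-r(J-1)\big\}
\]
is convex and non-increasing on $[0,\infty)$. We shall prove that
\begin{equation}\label{eq:rsb}
\lim_{r\to\infty}\,[\Gamma(r)+r]\le r_0,\qquad\text{while}\qquad\Gamma(r)+r>r_0\quad\text{for every finite }r .
\end{equation}
If the left derivative of $\Gamma(r)+r$ vanished at $r_c$, this function would be constant on $[r_c,\infty)$, contradicting \eqref{eq:rsb}. So \eqref{eq:rsb} implies $\Gamma'_-(r_c)<-1$, that is, $A<1$. At $r=r_c$ it also gives $r_c>r_0$.

For the first statement in \eqref{eq:rsb}, we need only consider those $p$ for which the expression in braces is positive. By \eqref{eq:push}, they have $\Lambda\le C$ and $J-1\le\phi^2/r$, with $C$ independent of $r$. Also $J-1\ge(1-t)(\Lambda/\Lambda(t)-1)$. So, for fixed $t<1$, the ratio $\Lambda/\Lambda(t)$ tends to $1$ uniformly as $r\to\infty$.

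In \eqref{eq:control}, do nothing until time $t$. If $-\phi\le B_t\le\eta$, make the displacement $\eta-B_t$, at cost $(\eta-B_t)^2/2\Lambda(t)$. The final position can be negative only if $B_t<-\phi$, which has probability at most $f$, or if $B_1-B_t<-\eta$. Hence
\[
2\Lambda(U_p(0)-f)\le2C\,\Prob(B_1-B_t<-\eta)+\frac\Lambda{\Lambda(t)}\,\E\big[(\eta-B_t)^2;\ -\phi\le B_t\le\eta\big].
\]
Let $r\to\infty$, then $t\uparrow1$, then $\eta\downarrow0$. The right side tends to $r_0$.

The second statement is a rigorous version of Bouten's observation \cite{Bouten} that a gap in the distribution of local fields makes replica symmetry unstable. Put $\Delta_0=\phi^2/2$. For the indicator loss the starting function of the recursion is $\psi_\Delta(x)=\min(1,x_-^2/2\Delta)$, and $\partial_\Delta\psi_\Delta=-(\psi_\Delta')^2/2$ almost everywhere. Write $\psi=\psi_{\Delta_0}$, so that $2\Delta_0(\E\psi(Z)-f)=r_0$.

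For $0<d<1$ and small $\varepsilon>0$, take $\Delta=\Delta_0-\varepsilon d$, and let $\gamma$ equal $\varepsilon$ on $[1-d,1)$ and $0$ before. Then $\Lambda=\Delta_0$ and $J-1=\varepsilon d^2/2\Delta_0+O(\varepsilon^2)$. Expanding \eqref{eq:rec} in $\varepsilon$,
\[
U_p(0)=\E\psi(Z)+\frac\varepsilon2\Big(d\,\E\psi'(Z)^2-\E\operatorname{Var}\big(\psi(B_1)\mid B_{1-d}\big)\Big)+o(\varepsilon).
\]
Let $a_k$ be the coefficients of $\psi$ in the orthonormal Hermite basis. The expression in braces then equals
\[
r_0+\varepsilon\Big(\Delta_0\sum_{k\ge2}a_k^2\big[kd-1+(1-d)^k\big]-\frac{rd^2}{2\Delta_0}\Big)+o(\varepsilon).
\]
All terms of the sum are non-negative. By Fatou's lemma, the lower limit of the sum divided by $d^2$, as $d\downarrow0$, is at least $\sum_k\binom k2a_k^2$. This series diverges: $\psi'$ jumps at $-\phi$, so $\psi$ has no square integrable second derivative. For any $r$ the coefficient of $\varepsilon$ is therefore positive when $d$ is small. This proves \eqref{eq:rsb}.

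Finally, if $r>1/2$, then with high probability the range of $X'$ contains a vector with positive entries \cite{Wendel}, so $F(X')<0$. Hence $r_c\le1/2$. The proof of Theorem~\ref{thm:var} is complete. \qed

\subsection{A note on fat tails}
\label{sec:fat}

Theorem~\ref{thm:univ} extends to returns with a common stochastic volatility. Suppose that row $t$ of $X$ is multiplied by $s_t>0$, where the sequence $(s_t)$ is independent of $X$ and may have any serial dependence. Condition on this sequence, define $N_c$ conditionally, and assume that $T^{-1}\sum s_t$ and $T^{-1}\sum s_t^{-2}$ are at most $L$. For multivariate Student returns with more than one degree of freedom, this holds with high probability if $L$ is large.

The function $y\mapsto\rho((s_ty_t)_t)$ is translation equivariant along $a=(1/s_t)_t$, and $T/L^2\le|a|^2\le LT$. So $a$ can replace $\one$ throughout, with $\hmu=X^\top a/|a|^2$, at the price of changing constants.

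The only other change is in Lemma~\ref{lem:reg}, where $\|y\|_1$ becomes $\sum|y_t|/s_t$. The corresponding set $S$ has $\mathcal W(S)\le s\eta\sqrt T+(2LT/s)^{1/2}$, because $\E(|Z|-s/s_t)_+^2\le2s_t/s$. On the exceptional event of probability $e^{-cT}$ the gradient is at most $L^2T$, which is harmless. The conclusions of Theorem~\ref{thm:univ} therefore hold conditionally on $(s_t)$.

\section{Summary}
\label{sec:summary}

The phase transition of portfolio optimization does not depend on convexity. Homogeneity, translation equivariance and monotonicity already force a sharp threshold, at which the estimation error diverges with exponent $-1/2$ and the in-sample risk vanishes with exponent $1/2$. This establishes the common critical exponent proposed in \cite{VK}, on a class much larger than the coherent measures. Within this class no choice of estimator improves on \eqref{eq:param}. To do better one has to give up one of the assumptions, for example by penalizing or constraining the weights.

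Historical VaR is not unstable for every sample size. It has a feasible phase, bounded by the zero of $\Gamma$, in which the estimation error is finite and self-averaging. Its non-convexity shows in the critical amplitude: the law $q_0^2=r_c/(r_c-r)$ fails for it even asymptotically, by the factor $A<1$.

Our results concern the global optimum and centred returns, and Theorems~\ref{thm:opt} and~\ref{thm:var} are proved only for Gaussian data. We have not evaluated $r_c(\alpha)$ and $A$ numerically. Nor do we know how close an efficient algorithm can come to the optimal historical VaR portfolio.

\end{document}
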